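\documentclass[a4paper, 11pt, reqno]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{On transport plans and transport maps with constant sum\\ for general marginals in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tuple of probability measures is flat if it admits a transport plan under which the sum $x_1 + \dots + x_N$ is constant. For nonincreasing densities on the line, flatness is equivalent to an inequality between the means and the lengths of the supports. We express this inequality through the overlap of a measure with its translates. With an absolute constant, it then implies flatness for arbitrary compactly supported measures in every dimension. On compact connected groups it does so with the sharp constant.

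We deduce a dichotomy for a compactly supported measure $\mu$ on $\R^d$. Either $\mu$ is concentrated on a semigroup of Lebesgue measure zero, or $N$ copies of $\mu$ are flat for all large $N$ and the convex order describes their possible sums up to a bounded number of summands. If $\mu$ is absolutely continuous, then for all large $N$ the multi-marginal problem with repulsive harmonic cost has a cyclic Monge solution.
\end{abstract}

\noindent\textbf{Keywords} Multimarginal transportation problem $\cdot$ Repulsive harmonic interaction $\cdot$ Joint mixability $\cdot$ Convex order $\cdot$ Monge solution $\cdot$ Sumsets

\section{Introduction}
\subsection{Flat tuples and the repulsive harmonic cost}

Let $\mu_1, \dots, \mu_N$ be compactly supported probability measures on $\R^d$, and let $\Pi(\mu_1, \dots, \mu_N)$ be the set of transport plans with these marginals. We write $\E(\mu)$ for the barycenter of $\mu$. A plan is \emph{flat} if it is concentrated on a set $\{x_1 + \dots + x_N = C\}$; in this case $C = \E(\mu_1) + \dots + \E(\mu_N)$. A tuple of measures is \emph{flat} if it has a flat plan, and a measure $\mu$ is \emph{$N$-flat} if the tuple of $N$ copies of $\mu$ is flat.

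By Jensen's inequality, a flat plan is optimal for every cost $h(x_1 + \dots + x_N)$ with convex $h$. It is therefore optimal for the repulsive harmonic cost
\[
-\sum_{j, k = 1}^N |x_j - x_k|^2 = 2|x_1 + \dots + x_N|^2 - 2N\sum_{k = 1}^N |x_k|^2,
\]
which is used as a model cost in density functional theory \cite{DGN}. Our starting point is the following criterion. It was proved by Wang and Wang \cite{WW11, WW16} and, by an analysis of extreme points, by Zimin \cite{Zimin}.

\begin{theorem}[\cite{WW16, Zimin}]\label{thm:monotone}
Suppose that $\supp(\mu_k) = [l_k, r_k] \subset \R$ and that $\mu_k$ has a nonincreasing density on this segment. The tuple is flat if and only if
\begin{equation}\label{eq:mean}
\sum_{k = 1}^N \bigl(\E(\mu_k) - l_k\bigr) \ge \max_k\, (r_k - l_k).
\end{equation}
\end{theorem}

We remove both the monotonicity and the restriction $d = 1$. The first step is to rewrite the left-hand side of \eqref{eq:mean}. For a finite measure $\mu$ on $\R^d$, let $\mu^v$ be its translate by a vector $v$. We denote by $\mu \wedge \nu$ the largest measure below $\mu$ and $\nu$, by $\|\cdot\|$ the total variation norm, and by $e_1, \dots, e_d$ the standard basis. The \emph{overlap of $\mu$ in the direction $e_i$} is
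\[
m_i(\mu) = \int_0^\infty \|\mu \wedge \mu^{te_i}\|\,dt.
\]
For a nonincreasing probability density on $[l, r]$ the integrand equals $\mu([l + t, \infty))$, so $m_1(\mu) = \E(\mu) - l$. Thus \eqref{eq:mean} says that the total overlap is at least the diameter of each support. Our main theorem shows that a condition of this form is sufficient for all measures.

\begin{theorem}\label{thm:main}
Let $\mu_1, \dots, \mu_N$ be probability measures on $\R^d$ whose supports have Euclidean diameter at most $L$. Suppose that each $\mu_k$ is a sum of nonnegative measures $\mu_{k, 1}, \dots, \mu_{k, d}$ such that
\begin{equation}\label{eq:main}
\sum_{k = 1}^N m_i(\mu_{k, i}) \ge 3000\,L \qquad \text{for all } i = 1, \dots, d.
\end{equation}
Then the tuple is flat. In particular, it is flat if $\sum_k m_i(\mu_k) \ge 3000\,dL$ for all $i$.
\end{theorem}

The marginals may be different from each other, singular, or supported on disconnected sets. The constant in \eqref{eq:main} depends neither on $N$ nor on $d$.

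Strassen's theorem describes the pairs of measures that admit a martingale coupling by means of the convex order, and Zimin \cite{Zimin} proposed that flatness should have a similar criterion. Recall that $Y \le_{cx} Z$ means $\E\varphi(Y) \le \E\varphi(Z)$ for all convex $\varphi$. A sum of $N$ copies of a random vector $X$ is always dominated by $NX$ in this order. We determine exactly when the converse holds up to a bounded number of copies.

We call $\mu$ \emph{thin} if $\mu(H) = 1$ for some Borel set $H$ of Lebesgue measure zero with $H + H \subset H$.

\begin{theorem}\label{thm:dichotomy}
Let $\mu$ be a compactly supported probability measure on $\R^d$ that is not concentrated on an affine hyperplane. Let $X$ have law $\mu$, and put $b = \E(\mu)$. The following assertions are equivalent:
\begin{enumerate}
\item[(a)] $\mu$ is not thin;
\item[(b)] for every compactly supported probability measure $\nu$, the tuple $(\mu, \dots, \mu, \nu)$ is flat as soon as the number of copies of $\mu$ is large enough;
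\item[(c)] there is $n$ such that, for every $N \ge n$, every $Y \le_{cx} (N - n)(X - b)$ has the law of $X_1 + \dots + X_N - Nb$ for some random vectors $X_k$ with law $\mu$;
\item[(d)] every probability measure equivalent to $\mu$ is $N$-flat for all large $N$.
\end{enumerate}
If $\mu$ is thin, then for almost every $\theta \in \R^d$ the probability measure proportional to $e^{\langle \theta, x\rangle}\mu$ is not $N$-flat for any $N$.
\end{theorem}

Discrete measures are thin. A measure is not thin if some sum of its copies has an absolutely continuous component. This covers all densities and the surface measures on spheres. It also covers the Cantor measure: two ternary digits can be coupled so that their sum is uniform on $\{0, 2, 4\}$, and doing so independently in each position makes the sum of two copies uniform on $[0, 2]$.

In density functional theory one looks for optimal plans induced by the iterates of a single map. For the repulsive harmonic cost such a map exists when $\mu$ is uniform on a cube \cite{DGN}. On the other hand, for $N = 3$ there are absolutely continuous marginals with no Monge solution \cite{GKR}. We show that for a given density with compact support this can happen only for finitely many $N$.

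\begin{theorem}\label{thm:monge}
Let $\mu$ be an absolutely continuous probability measure on $\R^d$ with compact support. For all large $N$ there is a Borel map $T$ such that $T_*(\mu) = \mu$ and, for $\mu$-almost all $x$,
\[
T^N(x) = x, \qquad x + T(x) + \dots + T^{N - 1}(x) = N\,\E(\mu).
\]
If $\mu$ is concentrated on $[0, 1]^d$ and its density is at most $M$, then every $N \ge 5 \cdot 10^4\, d^{3/2}M$ is large enough.
\end{theorem}

The linear dependence on $M$ is optimal. Indeed, for $N < 2M$ there is a positive density on the cube, bounded by $M$ and depending on the first coordinate only, whose projection is nonincreasing and violates \eqref{eq:mean}.

In the periodic setting we obtain the exact constant. Let $G$ be a compact connected metrizable group, not necessarily abelian, with normalized Haar measure $dx$. If $\rho$ is the density of the absolutely continuous part of $\mu$, put
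\[
m(\mu) = \frac12 \int_G\int_G \min\{\rho(x), \rho(y)\}\,dx\,dy = \int_0^1 t\,\rho^*(t)\,dt,
\]
where $\rho^*$ is the nonincreasing rearrangement of $\rho$ on $[0, 1]$.

\begin{theorem}\label{thm:group}
Let $\mu_1, \dots, \mu_N$ be probability measures on $G$. If $m(\mu_1) + \dots + m(\mu_N) \ge 1$, then for every $g \in G$ there is a plan in $\Pi(\mu_1, \dots, \mu_N)$ concentrated on $\{x_1 \cdots x_N = g\}$.

Conversely, suppose that $G$ has a nontrivial continuous homomorphism to the circle. Let $p_1, \dots, p_N$ be nonincreasing probability densities on $[0, 1]$ whose means add up to less than $1$. Then the conclusion fails for some $g$ and some densities with $\rho_k^* = p_k$.
\end{theorem}

All proofs start from duality. In Section~\ref{sec:overlap} we give a short proof of the sufficiency in Theorem~\ref{thm:monotone} and deduce Theorem~\ref{thm:group}. In Section~\ref{sec:main} we prove Theorem~\ref{thm:main}. Given dual functions $f_k$, a linear program selects sets on which all values of $f_k$ are small, although only their averages are minimized. We then show that the sum of suitable such sets contains $C$: vector balancing brings us close to $C$, and Schnirelmann's inequality removes the remaining error. Theorem~\ref{thm:dichotomy} is proved in Section~\ref{sec:thin}. In Section~\ref{sec:monge} we apply Theorem~\ref{thm:main} at small scales and obtain Theorem~\ref{thm:monge} from the Baire category theorem.

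\subsection{Connection with other results}

In probability and risk theory, flat tuples are called jointly mixable and $N$-flat measures are called $N$-completely mixable. The sufficient conditions collected in the survey \cite{Wang15} require a special shape of the marginals, such as monotonicity, concavity or symmetry, or a lower bound on the density. Apart from Theorem~\ref{thm:monotone}, the closest to ours is due to Puccetti, Wang and Wang \cite{PWW}: a density on $[l, r]$ that is everywhere at least $3/(N(r - l))$ is $N$-flat. Open Problem 7 of \cite{Wang15} asks whether every density on a segment is $N$-flat for large $N$. Theorem~\ref{thm:dichotomy} answers this in all dimensions and finds all the measure classes with this property. Open Problem 2 of \cite{Wang15} asks for analytic proofs of the main mixability theorems, and Section~\ref{sec:short} gives one for Theorem~\ref{thm:monotone}.

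Mao, Wang and Wang \cite{MWW} proved that the convex order describes exactly the sums of $N \ge 3$ standard uniform random variables. Hua, Song and Tudose \cite{HST} proved that a vector dominated by a standard Gaussian vector is a sum of three such vectors. Like them, we pass from constant sums to general sums by conditioning in a martingale coupling.

Discrete versions of Theorem~\ref{thm:monotone} were proved by Norin \cite{Norin} and Pebody \cite{Pebody} in order to construct tri-colored sum-free sets, and Keevash and Lim \cite{KL26} use flat plans to bound sum-free sets. We use the connection in the opposite direction and derive flat plans from the sumset inequalities of Schnirelmann \cite{Schn} and Kemperman \cite{Kemperman}.

The constant in \eqref{eq:main} is independent of $d$ because we use the solution of the Koml\'os problem by Guo, Fang and Lu \cite{GFL}, in the form given by Karingula and Lovett \cite{KarLov}. Conversely, Theorem~\ref{thm:main} contains the Koml\'os bound. To see this, take the uniform measures on pairs $\{-v_k, v_k\}$ with $|v_k| \le 1$, together with $6000$ uniform measures on each segment $[-e_i, e_i]$.

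Condition \eqref{eq:main} is sufficient but not necessary, and the constant $3000$ is not sharp. We do not know whether the factor $d$ in the last sentence of Theorem~\ref{thm:main} is needed. Our bounds also do not reach the value $N = d + 1$ conjectured in \cite{Wang15} for uniform measures on convex bodies.

\section{Overlaps and nonincreasing rearrangements}\label{sec:overlap}
\subsection{Notation and preliminaries}

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms of a vector. For a set $A$, we write $|A|$ for its Lebesgue or Haar measure and $\#A$ for its cardinality. We use the following case of the duality theorem.

\begin{theorem}[\cite{Kellerer}]\label{thm:duality}
Let $\mu_k$ be probability measures on compact metric spaces $S_k$, and let $\Gamma \subset S_1 \times \dots \times S_N$ be closed. Then
\[
\max_{\gamma \in \Pi(\mu_1, \dots, \mu_N)} \gamma(\Gamma) = \inf\Bigl\{\sum_k \int f_k\,d\mu_k \colon f_k \in C(S_k),\ \sum_k f_k(x_k) \ge \mathbf 1_\Gamma(x_1, \dots, x_N)\Bigr\}.
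\]
\end{theorem}

\begin{corollary}\label{cor:duality}
Suppose that for all $f_k \in C(S_k)$ there is a point $(x_1, \dots, x_N) \in \Gamma$ with $\sum_k f_k(x_k) \le \sum_k \int f_k\,d\mu_k$. Then some plan is concentrated on $\Gamma$.
\end{corollary}

Indeed, in this case the infimum is at least $1$. Next we list the properties of the overlap. Its integrand is upper semicontinuous in $t$ and vanishes for $t > \diam\supp(\mu)$. Clearly, $m_i$ is positively homogeneous and nondecreasing in $\mu$.

\begin{lemma}\label{lem:overlap}
Let $\mu$ and $\nu$ be probability measures whose supports have diameter at most $L$.
\begin{enumerate}
\item[(i)] We have $|m_i(\mu) - m_i(\nu)| \le 2L\|\mu - \nu\|$ and $m_i(\mu * \nu) \ge m_i(\mu)$.
\item[(ii)] If $\mu$ has a nonzero absolutely continuous part, then $m_i(\mu) > 0$.
\item[(iii)] If $\mu$ is uniform on a cube of side $\eta$ with edges parallel to the axes, then $m_i(\mu) = \eta/2$.
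\item[(iv)] If $\mu$ is concentrated on $[0, 1]^d$ and has density at most $M$, then $m_i(\mu) \ge 1/(2M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integrands for $\mu$ and $\nu$ differ by at most $2\|\mu - \nu\|$. Moreover, $(\mu \wedge \mu^v) * \nu$ lies below both $\mu * \nu$ and $(\mu * \nu)^v$. This proves (i). Assertion (ii) follows from the continuity of translations in $L^1$, and (iii) is a direct computation.

For (iv), let $\rho$ be the restriction of the density to a line parallel to $e_i$, and let $w = \int \rho$. The contribution of this line to $m_i(\mu)$ is
\[
\frac12\iint \min\{\rho(s), \rho(t)\}\,ds\,dt = \int_0^\infty t\rho^*(t)\,dt \ge \frac{w^2}{2M}.
\]
It remains to integrate over the lines and apply Jensen's inequality on $[0, 1]^{d - 1}$.
\end{proof}

\subsection{A short proof for nonincreasing densities}\label{sec:short}

Following \cite{Zimin}, we denote by $\mathcal{D}[0, r]$ the set of probability measures on $[0, r]$ that consist of a nonincreasing density and, possibly, an atom at $0$. Every such measure is a mixture of the uniform measures on the segments $[0, t]$, $0 \le t \le r$.

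\begin{proposition}[\cite{WW16, Zimin}]\label{prop:monotone}
Let $\mu_k \in \mathcal{D}[0, r_k]$ and $C = \sum_k \E(\mu_k)$. If $r_k \le C$ for all $k$, then the tuple is flat.
\end{proposition}
\begin{proof}
We may assume that $C > 0$. Let $f_k \in C[0, r_k]$, and let $A_k(t)$ be the average of $f_k$ over $[0, t]$, with $A_k(0) = f_k(0)$. For $\lambda \in \R$ put
\[
a_k = \min_{0 \le t \le r_k}\bigl(A_k(t) - \lambda t/2\bigr).
\]
Since $\mu_k$ is a mixture of uniform measures, we have $\sum_k \int f_k\,d\mu_k \ge \sum_k a_k + \lambda C$.

The minimizers $t_k$ tend to $0$ as $\lambda \to -\infty$ and to $r_k$ as $\lambda \to +\infty$, and $\sum_k r_k \ge 2C$. Consider the set of $\lambda$ for which some choice of minimizers has sum at most $C$, and the set for which some choice has sum at least $C$. These sets are closed and nonempty and they cover $\R$, so they have a common point $\lambda$. Pass from the first choice to the second one index at a time. Each step changes the sum by at most $C$, so we meet minimizers with
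\[
t_1 + \dots + t_N = C + \sigma, \qquad 0 \le \sigma \le C.
\]

Put $g_k(x) = f_k(x) - a_k - \lambda x$. Its average over $[0, t]$ is nonnegative for all $t$ and is zero for $t = t_k$. Hence its average over $[t_k - \xi, t_k]$ is nonpositive for every $\xi \in [0, t_k]$.

We claim that $\sum_k \min\{t_k, \sigma\} \ge 2\sigma$. This is clear if two of the $t_k$ exceed $\sigma$. If none does, the sum equals $C + \sigma$. If only $t_j$ does, it equals $2\sigma + C - t_j$. The claim follows, so we can choose $\xi_k \in [0, \min\{t_k, \sigma\}]$ with $\sum_k \xi_k = 2\sigma$.

No $\xi_k$ exceeds half of the total, so there are vectors $w_k \in \R^3$ with $|w_k| = \xi_k$ and $\sum_k w_k = 0$. Let $\Theta$ be uniform on the unit sphere of $\R^3$. By Archimedes' theorem,
\[
x_k = t_k - \tfrac12\xi_k + \tfrac12\langle w_k, \Theta\rangle
\]
is uniform on $[t_k - \xi_k, t_k]$, and $\sum_k x_k = C$. For some value of $\Theta$ we therefore have $\sum_k g_k(x_k) \le 0$, that is, $\sum_k f_k(x_k) \le \sum_k a_k + \lambda C$. Corollary~\ref{cor:duality} completes the proof.
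\end{proof}

\subsection{Compact connected groups}

\begin{theorem}[\cite{Kemperman}]\label{thm:kemperman}
If $A$ and $B$ are nonempty compact subsets of a compact connected group, then $|AB| \ge \min\{1, |A| + |B|\}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Let $\mu_k^* \in \mathcal{D}[0, 1]$ have the density $\rho_k^*$ and an atom at $0$ equal to the singular mass of $\mu_k$. Then $\E(\mu_k^*) = m(\mu_k)$, so the tuple $(\mu_1^*, \dots, \mu_N^*)$ is flat by Proposition~\ref{prop:monotone}.

Given $f_k \in C(G)$ and $t \in [0, 1]$, let $\varphi_k(t)$ be the least $s \ge \min f_k$ such that $|\{f_k \le s\}| \ge t$. The Hardy--Littlewood rearrangement inequality gives $\int f_k\,d\mu_k \ge \int \varphi_k\,d\mu_k^*$. Averaging over a flat plan for the measures $\mu_k^*$, we find $t_k \in [0, 1]$ with
\[
\sum_k t_k \ge 1, \qquad \sum_k \varphi_k(t_k) \le \sum_k \int f_k\,d\mu_k.
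\]
The sets $A_k = \{f_k \le \varphi_k(t_k)\}$ are compact and nonempty, and $|A_k| \ge t_k$. By Theorem~\ref{thm:kemperman} the compact set $A_1 \cdots A_N$ has measure $1$, so it equals $G$. Hence $g = x_1 \cdots x_N$ with $x_k \in A_k$, and Corollary~\ref{cor:duality} applies.

For the converse, let $\chi \colon G \to \R/\Z$ be a nontrivial continuous homomorphism, and represent its values in $[0, 1)$. It is onto and preserves the Haar measure, so the density $\rho_k = p_k \circ \chi$ satisfies $\rho_k^* = p_k$. Choose $g$ such that $\chi(g)$ exceeds the sum of the means of the $p_k$. If $x_1 \cdots x_N = g$ almost surely, then $\sum_k \chi(x_k) \ge \chi(g)$ almost surely, and taking expectations gives a contradiction.
\end{proof}

On the line, the constant $1$ is not sufficient for general marginals.

\begin{example}
Let $u$ be uniform on $[0, 1]$, and let $\mu_1 = u$, $\mu_2 = (\delta_0 + u)/2$, $\mu_3 = (\delta_1 + u)/2$. The overlaps add up to $1$. Suppose that a plan is concentrated on $\{x_1 + x_2 + x_3 = 3/2\}$. Since $\mu_1$ has no atoms, the events $\{x_2 = 0\}$ and $\{x_3 = 1\}$ are almost surely disjoint, and hence complementary. Conditionally on the first of them, $x_3$ is uniform on $[0, 1]$. Then $x_1 = 3/2 - x_3$ exceeds $1$ with positive probability, which is impossible.
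\end{example}

\section{Flat tuples of general measures}\label{sec:main}
\subsection{Rounding and sums of sets}

\begin{theorem}[{\cite{GFL}, \cite[Theorem 1.2]{KarLov}}]\label{thm:komlos}
For any finite family of vectors $v_j \in \R^n$ with $|v_j| \le 1$ there are signs such that $|\sum_j \pm v_j|_\infty \le 36$.
\end{theorem}

We combine this theorem with the binary rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{lemma}\label{lem:rounding}
Let $Y_1, \dots, Y_N$ be random vectors in $\R^n$, where $Y_k$ takes values in a set $Z_k$ of diameter at most $D$. Then there are points $z_k \in Z_k$ with $|\sum_k z_k - \sum_k \E Y_k|_\infty \le 36D$.
\end{lemma}
\begin{proof}
Each $\E Y_k$ is a finite convex combination of points of $Z_k$, so we may assume that the sets $Z_k$ are finite. By approximation, we may also assume that all coefficients are multiples of $2^{-q}$.

If $q \ge 1$, then for each $k$ an even number of the coefficients are odd multiples of $2^{-q}$. Split the corresponding points of $Z_k$ into pairs. Apply Theorem~\ref{thm:komlos} to the differences within the pairs, for all $k$ together, and move the mass $2^{-q}$ inside each pair according to its sign. All coefficients become nonnegative multiples of $2^{-q + 1}$, and the sum of the convex combinations moves by at most $36D \cdot 2^{-q}$ in the maximum norm. After $q$ such steps each combination is a single point.
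\end{proof}

The next lemma is Schnirelmann's argument \cite{Schn}, written for subsets of the line.

\begin{lemma}\label{lem:schnirelmann}
Let $A_1, \dots, A_n \subset [0, \infty)$ be compact sets containing $0$, and suppose that $|A_k \cap [0, s]| \ge \delta_k s$ for all $s \in [0, R]$. If $0 \le \delta_k \le 1/4$ and $\sum_k \delta_k \ge 2$, then $A_1 + \dots + A_n \supset [0, R]$.
\end{lemma}
\begin{proof}
Let $B \subset [0, \infty)$ be a compact set containing $0$, and let $0 < s \le R$. The set $(0, s) \setminus B$ is a disjoint union of intervals $(a, a')$ with $a \in B$. The set $B + A_k$ contains $B$ and $a + A_k$, and the latter fills at least the fraction $\delta_k$ of $(a, a')$. Therefore
\[
|[0, s] \setminus (B + A_k)| \le (1 - \delta_k)\,|[0, s] \setminus B|.
\]
Split the indices into two groups with $\sum \delta_k \ge 3/4$ in each, and let $B'$ and $B''$ be the sums of the sets in these groups. Since $e^{-3/4} < 1/2$, each of $B'$ and $B''$ fills more than half of $[0, s]$. Hence $B'$ meets $s - B''$.
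\end{proof}

\begin{definition}
Let $F$ be a compact subset of a line, with $\diam F \le 1$ and with one-dimensional measure $t$. A point $y \in F$ is \emph{good} if $|F \cap I| \ge t|I|/652$ for every open interval $I$ of this line such that $y \in I$ and $|I| < 81$.
\end{definition}

By continuity, the same inequality then holds for the segments of length at most $81$ that have $y$ as an endpoint.

\begin{lemma}\label{lem:good}
The good points of $F$ have measure at least $t/2$.
\end{lemma}
\begin{proof}
Let $F' \subset F$ be a compact set containing no good points. It is covered by finitely many intervals that meet $F$, are shorter than $81$ and violate the inequality. In a minimal subcover every point belongs to at most two intervals. All these intervals lie in a segment of length $163$. Hence $|F'| \le 2 \cdot 163 \cdot t/652 = t/2$.
\end{proof}

\subsection{The dual inequality on a lattice}

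\begin{proposition}\label{prop:lattice}
Let $0 < \eps \le 1/(2N)$. Let $\nu_k$ be a probability measure supported on a finite set $S_k \subset \eps\Z^d$ with $\diam S_k \le 1 - \eps$, and put $C = \sum_k \E(\nu_k)$. Suppose that $\nu_k = \sum_i \nu_{k, i}$, where $\nu_{k, i} \ge 0$ and
\begin{equation}\label{eq:lattice}
\sum_{k = 1}^N \sum_{n \ge 1} \eps\,\|\nu_{k, i} \wedge \nu_{k, i}^{n\eps e_i}\| \ge 2900 \qquad \text{for all } i.
\end{equation}
Then for any functions $f_k \colon S_k \to \R$ there are points $x_k \in S_k$ such that
\[
\Bigl|\sum_k x_k - C\Bigr|_\infty \le N\eps, \qquad \sum_k f_k(x_k) \le \sum_k \int f_k\,d\nu_k.
\]
\end{proposition}
\begin{proof}
A \emph{piece} of $S_k$ is a pair $(i, E)$, where $E$ is a nonempty subset of $S_k$ lying on a line parallel to $e_i$. Let $c(E)$ be the barycenter of $E$, let $f_k(E)$ be the average of $f_k$ over $E$, and put $t(E) = \eps\,\#E$. The thickened set
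\[
\widehat{E} = E + [-\eps/2, \eps/2]\,e_i
\]
has barycenter $c(E)$ and one-dimensional measure $t(E) \le 1$.

\textit{Step 1. A linear program.} Consider random pieces $(i_k, E_k)$ of $S_k$, $1 \le k \le N$. We minimize $\sum_k \E f_k(E_k)$ under the constraints
\begin{equation}\label{eq:constraints}
\sum_k \E\, c(E_k) = C, \qquad \sum_k \E\bigl[t(E_k)\mathbf 1_{\{i_k = i\}}\bigr] \ge 2800 \quad (i = 1, \dots, d).
\end{equation}
This is a finite linear program in the laws of the pieces.

The given measures provide a feasible point. Let $w$ be the mass function of $\nu_{k, i}$ on a line parallel to $e_i$. For $s > 0$, give the piece $(i, \{w > s\})$ the probability $\#\{w > s\}\,ds$. Doing this for all lines and all $i$, we obtain a random piece of $S_k$ whose uniformly chosen point has law $\nu_k$. Moreover,
\[
\int_0^\infty \eps\,(\#\{w > s\})^2\,ds = \eps\sum_{x, y}\min\{w(x), w(y)\} \ge 2\eps\sum_{n \ge 1}\sum_x \min\{w(x), w(x - n\eps e_i)\}.
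\]
By \eqref{eq:lattice}, the second sum in \eqref{eq:constraints} is at least $5800$ for these pieces.

Fix an optimal solution. By linear programming duality there are $a_k \in \R$, $\lambda \in \R^d$ and $\kappa_i \ge 0$ such that
\begin{equation}\label{eq:dualfeasible}
f_k(E) \ge a_k + \langle \lambda, c(E)\rangle + \tfrac12\kappa_i\,t(E) \qquad \text{for every piece $(i, E)$ of $S_k$}.
\end{equation}
Equality holds for the pieces that have positive probability in the optimal solution; we call them \emph{active}. If $\kappa_i > 0$, then the $i$th inequality in \eqref{eq:constraints} is an equality for the optimal solution. Averaging \eqref{eq:dualfeasible} over the feasible point constructed above, we get
\begin{equation}\label{eq:value}
\sum_k \int f_k\,d\nu_k \ge \sum_k a_k + \langle \lambda, C\rangle + 2900\sum_i \kappa_i.
\end{equation}

\textit{Step 2. A pointwise bound on active pieces.} Put $g_k(x) = f_k(x) - a_k - \langle \lambda, x\rangle$. Let $(i, E)$ be an active piece of $S_k$, let $n = \#E$, and let $x \in E$. The sum of $g_k$ over $E$ equals $\kappa_i\eps n^2/2$. By \eqref{eq:dualfeasible}, the sum over $E \setminus \{x\}$ is at least $\kappa_i\eps(n - 1)^2/2$; this is also true for $n = 1$. Subtracting, we obtain
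\begin{equation}\label{eq:pointwise}
f_k(x) \le a_k + \langle \lambda, x\rangle + \kappa_i\,t(E) \qquad \text{for every } x \in E.
\end{equation}

\textit{Step 3. Rounding.} Draw $(i_k, E_k)$ from the optimal solution, and then draw $y_k$ uniformly from $\widehat{E}_k$. The random vector
\[
Y_k = \bigl(y_k,\ t(E_k)\,e_{i_k},\ t(E_k)\mathbf 1_{\{y_k \text{ is good in } \widehat E_k\}}\,e_{i_k}\bigr) \in \R^{3d}
\]
takes values in a set of diameter at most $\sqrt{5}$, and $36\sqrt5 < 80.5$. Apply Lemma~\ref{lem:rounding}, and use Lemma~\ref{lem:good} to estimate the expectation of the last block. We obtain nonrandom active pieces $(i_k, E_k)$ and points $y_k \in \widehat{E}_k$ such that
\begin{align}
&\Bigl|\sum_k y_k - C\Bigr|_\infty \le 80.5, \label{eq:r1}\\
&\sum_{k \colon i_k = i} t(E_k) \le 2881 \quad \text{whenever } \kappa_i > 0, \label{eq:r2}\\
&\sum_{k \in K_i} t(E_k) \ge 1400 - 81 > 2 \cdot 652 \quad \text{for all } i. \label{eq:r3}
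\end{align}
Here $K_i$ is the set of $k$ such that $i_k = i$ and $y_k$ is good.

\textit{Step 4. Removing the error.} Define $C' \in \R^d$ by $C'_i = C_i - \frac12 N\eps\sign\lambda_i$. By \eqref{eq:r1} we have $|C' - \sum_k y_k|_\infty \le 81$. Fix $i$, and choose $v \in \{e_i, -e_i\}$ so that $\langle C' - \sum_k y_k, v\rangle \ge 0$. By \eqref{eq:r3}, the sets
\[
A_k = \{s \ge 0 \colon y_k + sv \in \widehat{E}_k\}, \qquad k \in K_i,
\]
satisfy the assumptions of Lemma~\ref{lem:schnirelmann} with $R = 81$ and $\delta_k = t(E_k)/652$. Hence we can move the points $y_k$, $k \in K_i$, inside their sets $\widehat{E}_k$ so that the $i$th coordinate of $\sum_k y_k$ becomes $C'_i$. The other coordinates do not change. The sets $K_i$ are disjoint, so we can do this for all $i$. We obtain points $z_k \in \widehat{E}_k$ with $\sum_k z_k = C'$.

Choose $x_k \in E_k$ with $|x_k - z_k| \le \eps/2$. The definition of $C'$ gives $|\sum_k x_k - C|_\infty \le N\eps$ and $\langle \lambda, \sum_k x_k\rangle \le \langle \lambda, C\rangle$. By \eqref{eq:pointwise} and \eqref{eq:r2},
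\[
\sum_k f_k(x_k) \le \sum_k a_k + \langle \lambda, C\rangle + 2881\sum_i \kappa_i.
\]
Comparison with \eqref{eq:value} completes the proof.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $L = 0$ is trivial. After a dilation we may assume that $L = 0.99$, so the sums in \eqref{eq:main} are at least $2970$.

Convolve all measures with the uniform measure on a ball of radius $r < 1/1000$. By Lemma~\ref{lem:overlap} the overlaps do not decrease, and their integrands become continuous. Now push the measures forward under the coordinatewise rounding $x \mapsto \eps\lfloor x/\eps\rfloor$, and call the results $\nu_{k, i}$ and $\nu_k$. Rounding commutes with translations by $v \in \eps\Z^d$, so for such $v$ it does not decrease $\|\mu \wedge \mu^v\|$. Hence the left-hand side of \eqref{eq:lattice} is at least a Riemann sum for the total overlap of the convolved measures. For all small $\eps$ the assumptions of Proposition~\ref{prop:lattice} are satisfied.

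Let $f_k$ be continuous functions on $\supp(\mu_k)$, extended continuously to $\R^d$. Apply Proposition~\ref{prop:lattice}, and let $r$ and $\eps = \eps(r)$ tend to zero. Then $\nu_k \to \mu_k$ weakly. Along a subsequence, the points given by the proposition converge to points $x_k \in \supp(\mu_k)$ with
\[
\sum_k x_k = \sum_k \E(\mu_k), \qquad \sum_k f_k(x_k) \le \sum_k \int f_k\,d\mu_k.
\]
By Corollary~\ref{cor:duality} the tuple is flat. The last assertion of the theorem is the case $\mu_{k, i} = \mu_k/d$.
\end{proof}

\section{Thin measures and the convex order}\label{sec:thin}
\subsection{Sums with a prescribed law}

Condition \eqref{eq:main} remains true when we append any measures whose supports have diameter at most $L$. This gives a criterion of Strassen's type, valid also for unequal marginals.

\begin{proposition}\label{prop:strassen}
Let $\mu_1, \dots, \mu_N$ have barycenter $0$ and supports of diameter at most $L$. Suppose that the first $n$ of them satisfy \eqref{eq:main}. Let $Y \le_{cx} X_{n + 1} + \dots + X_N$ for some random vectors $X_k$ with laws $\mu_k$. Then there is a plan in $\Pi(\mu_1, \dots, \mu_N)$ under which $x_1 + \dots + x_N$ has the law of $Y$.
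\end{proposition}
\begin{proof}
The vector $Y$ is bounded. It is a limit of its conditional expectations with respect to finite partitions, and these satisfy the same assumption. Since the set of plans is compact, we may assume that $Y$ takes finitely many values.

Strassen's theorem \cite{Strassen} states that integrable vectors with $Y \le_{cx} Z$ can be coupled so that $\E(Z \mid Y) = Y$. Thus we may assume that $\E(X_{n + 1} + \dots + X_N \mid Y) = Y$. For $k > n$, let $\nu_{k, y}$ be the law of $X_k$ given $Y = y$. By Theorem~\ref{thm:main}, the tuple $(\mu_1, \dots, \mu_n, \nu_{n + 1, y}, \dots, \nu_{N, y})$ has a flat plan, and the constant value of the sum is $y$. It remains to average these plans over the law of $Y$.
\end{proof}

\subsection{Proof of the dichotomy}

We write $A^{+q}$ for the sum of $q$ copies of a set $A$.

\begin{lemma}\label{lem:thin}
If a compactly supported probability measure $\mu$ is not thin, then for some $q$ there is a coupling of $q$ copies of $\mu$ whose sum has a nonzero absolutely continuous part.
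\end{lemma}
\begin{proof}
Assume that all such sums are singular. Fix $q$ and put $S = \supp(\mu)$. Let $u$ be the uniform measure on a cube $Q \supset S^{+q}$, and let
\[
\Gamma = \{(x_1, \dots, x_q, y) \in S^q \times Q \colon x_1 + \dots + x_q = y\}.
\]
By our assumption, every plan in $\Pi(\mu, \dots, \mu, u)$ gives $\Gamma$ measure zero. By Theorem~\ref{thm:duality}, for every $\eps > 0$ there are continuous functions with $\sum_k f_k(x_k) + h(y) \ge \mathbf 1_\Gamma$ whose integrals add up to at most $\eps$. The sum of their minima is nonnegative, so after adding constants with zero sum we may take all of them nonnegative.

The compact set $A = \{x \in S \colon f_k(x) \le 1/(2q) \text{ for all } k\}$ satisfies $\mu(A) \ge 1 - 2q\eps$. Also $A^{+q} \subset \{h \ge 1/2\}$, so $u(A^{+q}) \le 2\eps$. Consequently, for all $q, j \ge 1$ there is a compact set $A_{q, j}$ with
\[
\mu(A_{q, j}) \ge 1 - 2^{-q - j}, \qquad |A_{q, j}^{+q}| \le 2^{-j}.
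\]
The compact sets $B_n = \bigcap_{q + j \ge n} A_{q, j}$ increase, $\mu(B_n) \to 1$, and $|B_n^{+q}| = 0$ for all $n$ and $q$. The union $H = \bigcup_{n, q} B_n^{+q}$ is closed under addition, has Lebesgue measure zero and carries $\mu$. Hence $\mu$ is thin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Assume (a), and let $\sigma$ be the law of the sum of $q$ copies given by Lemma~\ref{lem:thin}. By Lemma~\ref{lem:overlap} we have $m_i(\sigma) > 0$ for all $i$. For any $L \ge q\diam\supp(\mu)$, a sufficiently large number $p$ of copies of $\sigma$ satisfies \eqref{eq:main}. In any plan, a coordinate with law $\sigma$ can be replaced by $q$ coordinates with law $\mu$ that have the same sum. Thus (b) follows from Theorem~\ref{thm:main}. After centering, (c) follows from Proposition~\ref{prop:strassen}, with $n = pq$ in (c) and with all the remaining copies equal to $X - b$.

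Taking $Y = 0$ in (c), we see that $\mu$ is $N$-flat for all $N \ge n$. Thinness depends only on the null sets of $\mu$, so (d) holds as well.

Now let $\mu$ be thin, and let $H$ be the corresponding set. Every sum of copies of $\mu$ lies in $H$ almost surely and is therefore singular. Hence (b) fails for absolutely continuous $\nu$.

To disprove (c), let $\Theta$ be uniform on a small ball centered at the origin. Given $\Theta$, draw $X$ from $(1 + \langle \Theta, x - b\rangle)\mu$. Then $X$ has law $\mu$, and $Y = \E(X - b \mid \Theta) = \operatorname{Cov}(\mu)\,\Theta$ satisfies $Y \le_{cx} X - b$. The covariance matrix is invertible, so $Y$ is absolutely continuous. Thus (c) fails at $N = n + 1$ for every $n$.

Finally, let $b(\theta)$ be the barycenter of the probability measure proportional to $e^{\langle \theta, x\rangle}\mu$. If this measure is $N$-flat, then $Nb(\theta) \in H$. The derivative of $b(\theta)$ is an invertible covariance matrix, so the preimage of a null set under $\theta \mapsto Nb(\theta)$ is null. This proves the last assertion of the theorem and shows that (d) fails.
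\end{proof}

\section{Flat plans induced by maps}\label{sec:monge}
\subsection{Generic flat plans}

\begin{definition}
A tuple $(\mu_1, \dots, \mu_N)$ is \emph{stable} if there is $\delta > 0$ such that every tuple of probability measures $\mu_k' \ll \mu_k$ with $\|\mu_k' - \mu_k\| \le \delta$ is flat.
\end{definition}

We need the following form of Lyapunov's convexity theorem.

\begin{theorem}[\cite{DWW}]\label{thm:dww}
Let $\sigma$ be a finite atomless measure, let $\varphi$ be a bounded measurable function with values in $\R^n$, and let $\{w_\alpha\}$ be finitely many nonnegative measurable functions with sum $1$. Then there is a measurable partition $\{A_\alpha\}$ such that $\int_{A_\alpha} \varphi\,d\sigma = \int w_\alpha\varphi\,d\sigma$ for all $\alpha$.
\end{theorem}

\begin{proposition}\label{prop:generic}
Let $N \ge 10^4d^{3/2}$, and let $(\mu_1, \dots, \mu_N)$ be a stable tuple of compactly supported absolutely continuous measures on $\R^d$. Let $\mathcal{F}$ be the set of its flat plans with the weak topology. For all plans in a dense $G_\delta$ subset of $\mathcal{F}$, the point $x = (x_1, \dots, x_N)$ is almost surely a Borel function of each single coordinate $x_j$.
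\end{proposition}
\begin{proof}
The set $\mathcal{F}$ is a nonempty compact metrizable space. Let $\mathcal{U}_{j, n}$ consist of the plans $\gamma \in \mathcal{F}$ such that
\[
\int |x - \Phi(x_j)|\,d\gamma < 1/n
\]
for some bounded Borel map $\Phi$. Since the marginal $\mu_j$ is fixed, $\Phi$ can be taken continuous, so $\mathcal{U}_{j, n}$ is open. If $\gamma \in \bigcap_n \mathcal{U}_{j, n}$, then $x$ is a limit in $L^1(\gamma)$ of functions of $x_j$, and so it is itself such a function. By the Baire theorem it suffices to show that each $\mathcal{U}_{j, n}$ is dense.

Fix $j$, a plan $\gamma \in \mathcal{F}$ with sum $C$, and $\eps \in (0, 1)$. Below, $\eta \to 0$, and the terms $o(1)$ are uniform in all indices.

\textit{Step 1. Splitting into small cubes.} Moving the mass of $\gamma$ by at most $\eta^2$ inside its support, we obtain a finitely supported measure $\sum_\alpha p_\alpha\delta_{y^\alpha}$ with $p_\alpha > 0$ and $\sum_k y_k^\alpha = C$. Let $Q_{\alpha, k}$ be the cube of side $\eta$ centered at $y_k^\alpha$, and let $u_{\alpha, k}$ be the uniform density on it. Let $\rho_k$ be the density of $\mu_k$, and put $\widetilde{\rho}_k = \sum_\alpha p_\alpha u_{\alpha, k}$. In $L^1$, this function differs by $O(\eta)$ from the convolution of $\rho_k$ with the uniform density on $[-\eta/2, \eta/2]^d$. Hence $\widetilde{\rho}_k \to \rho_k$ in $L^1$. Put
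\[
v_{\alpha, k} = u_{\alpha, k}\min\{1, \rho_k/\widetilde{\rho}_k\}, \qquad \text{so that} \qquad \sum_\alpha p_\alpha v_{\alpha, k} = \min\{\rho_k, \widetilde{\rho}_k\}.
\]
By Markov's inequality, we can discard indices $\alpha$ of total weight $o(1)$ so that $\|v_{\alpha, k} - u_{\alpha, k}\|_{L^1} = o(1)$ for all remaining $\alpha$ and all $k$. From now on $\alpha$ runs over the remaining indices.

After normalization, $v_{\alpha, k}$ has barycenter $y_k^\alpha + o(\eta)$ and covariance matrix $\eta^2(I/12 + o(1))$. Multiplying it by an affine function that equals $1 + o(1)$ on the cube, we obtain a probability measure $\nu_{\alpha, k}$ on $Q_{\alpha, k}$ with barycenter exactly $y_k^\alpha$. Lemma~\ref{lem:overlap} and the construction give
\[
m_i(\nu_{\alpha, k}) = \bigl(\tfrac12 + o(1)\bigr)\eta, \qquad \sigma_k := \sum_\alpha p_\alpha\nu_{\alpha, k} \le (1 + o(1))\mu_k.
\]

\textit{Step 2. The remainder.} The measures $\tau_k = \mu_k - (1 - \eps)\sigma_k$ have a common mass $\eps + o(1)$ and satisfy $(\eps - o(1))\mu_k \le \tau_k \le \mu_k$. After normalization they converge to $\mu_k$ in total variation, and their barycenters add up to $C$. By stability, for small $\eta$ there is a nonnegative measure $\gamma_0$ with marginals $\tau_k$ that is concentrated on $\{\sum_k x_k = C\}$.

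\textit{Step 3. Separating the $j$th marginals.} Apply Theorem~\ref{thm:dww} to $\sigma_j$ and to the functions $w_\alpha = p_\alpha\,d\nu_{\alpha, j}/d\sigma_j$. As the components of $\varphi$ take the constant $1$, the coordinates, and the indicators of the cubes $Q_{\alpha, j}$. We obtain a Borel partition $\{A_\alpha\}$ such that $\sigma_j|_{A_\alpha}/p_\alpha$ is a probability measure on $Q_{\alpha, j}$ with barycenter $y_j^\alpha$. Replace $\nu_{\alpha, j}$ by this measure. This does not change $\sigma_j$.

The other $N - 1$ measures of the tuple $(\nu_{\alpha, 1}, \dots, \nu_{\alpha, N})$ are unchanged. For small $\eta$ their total overlap in each direction exceeds $3000\,d \cdot \sqrt{d}\,\eta$. By Theorem~\ref{thm:main} this tuple has a flat plan $\gamma_\alpha$, and its sum is $C$. Hence
\[
\widetilde{\gamma} = \gamma_0 + (1 - \eps)\sum_\alpha p_\alpha\gamma_\alpha \in \mathcal{F}.
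\]
Put $\Phi = y^\alpha$ on $A_\alpha$. Under $\gamma_\alpha$ we have $x_j \in A_\alpha$ and $|x - y^\alpha| \le \sqrt{Nd}\,\eta$. Therefore both $\int |x - \Phi(x_j)|\,d\widetilde{\gamma}$ and the Kantorovich distance between $\widetilde{\gamma}$ and $\gamma$ are at most $K\eps + o(1)$, where $K$ is the diameter of the product of the supports. Since $\eps$ is arbitrary, $\mathcal{U}_{j, n}$ is dense.
\end{proof}

\subsection{Construction of the cyclic map}

\begin{proof}[Proof of Theorem~\ref{thm:monge}]
Let $D = \diam\supp(\mu)$. Choose a Borel set $W$ with $\mu(W) = 1/2$, and put $\mu' = 2\mu|_W$. By Lemma~\ref{lem:overlap} there is an integer $n$ such that
\[
n\,m_i(\mu') > 6000\,dD \qquad \text{for all } i.
\]
Let $N \ge \max\{2n, 10^4d^{3/2}\}$. We construct a partition of $\R^d$ into Borel sets $B_1, \dots, B_N$ with $\mu(B_k) = 1/N$ such that the tuple of measures $\mu_k = N\mu|_{B_k}$ is stable.

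Choose disjoint sets $B_1, \dots, B_n$ of measure $1/N$ outside $W$. Next take a grid of cubes of side $h$. Choose disjoint sets $B_{n + 1}, \dots, B_{2n} \subset W$, each of which contains the fraction $2/N$ of the mass of $\mu|_W$ in every cube. Divide the rest of the space into $N - 2n$ sets of measure $1/N$; if $N = 2n$, add this null set to $B_1$.

Let $k \le n$. The measures $\mu_{n + k}$ and $\mu'$ give the same mass to every cube of the grid, while $\mu_k$ is absolutely continuous and does not depend on $h$. By the continuity of translations in $L^1$,
\[
\|\mu_k * \mu_{n + k} - \mu_k * \mu'\| \to 0 \qquad \text{as } h \to 0.
\]
By Lemma~\ref{lem:overlap}(i), we can therefore fix $h$ such that
\[
\sum_{k = 1}^n m_i(\mu_k * \mu_{n + k}) > 3000\,d \cdot 2D \qquad \text{for all } i.
\]
Apply Theorem~\ref{thm:main} with $L = 2D$ to these $n$ convolutions together with $\mu_{2n + 1}, \dots, \mu_N$. Splitting each convolution into its two summands, we see that $(\mu_1, \dots, \mu_N)$ is flat. The strict inequality persists under small perturbations in total variation that do not enlarge the supports. Hence the tuple is stable.

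By Proposition~\ref{prop:generic} there are a flat plan $\gamma$ and Borel maps $T_k$ such that $x_{k + 1} = T_k(x_k)$ holds $\gamma$-almost surely for all $k$, where $x_{N + 1} = x_1$. Put $T = T_k$ on $B_k$. Since $x_k \in B_k$ almost surely, $T$ permutes the points $x_1, \dots, x_N$ cyclically. It follows that $T$ maps $\mu_k$ to $\mu_{k + 1}$ and so preserves $\mu$. It also follows that $T^N(x) = x$ for $\mu$-almost all $x$, and that almost every orbit has the sum $\sum_k \E(\mu_k) = N\,\E(\mu)$.

Finally, let $\mu$ be concentrated on $[0, 1]^d$ with density at most $M$. Then $M \ge 1$ and $D \le \sqrt d$, and Lemma~\ref{lem:overlap}(iv) gives $m_i(\mu') \ge 1/(4M)$. We can take $n = \lfloor 24000\,d^{3/2}M\rfloor + 1$, so every $N \ge 5 \cdot 10^4\,d^{3/2}M$ is admissible.
\end{proof}

\end{document}
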